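# The split equilibrium algorithm without consistency: sharp bounds on the gap in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study He's weakly convergent algorithm for the monotone split equilibrium problem, with a constant resolvent parameter, assuming only that the equilibrium problems in the two spaces are solvable separately. Let $A$ be the linking operator, $\mu$ the step size, and $\delta$ the distance from the image of the first solution set to the second. If the first space has finite dimension $d$, the upper limit of the norm of the gap between the two iterates is at most $4\delta/(4-\mu\|A\|^2)$, even when the iterates are unbounded. This constant is optimal. For problems in Euclidean spaces with no constraint in the first space, we determine the possible limit sets of the gap. Although the limiting bound does not depend on $d$, the worst-case transient amplification of the gap has exact order $d$. In infinite dimensions the limiting bound fails, even when $\delta=0$.

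**MSC:** 47J25; 47H09; 65K10

**Keywords:** split equilibrium problem; inconsistent problem; gap vector; lower bound

## 1 Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, and $c$ denotes a positive absolute constant that may change from line to line.

Let $C\subset H_1$ and $K\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be a bounded linear operator with adjoint $B$. Let $f_1,\dots,f_k:C\times C\to\mathbb R$ and $g:K\times K\to\mathbb R$ satisfy the conditions (A1)-(A4) of Section 2. Write $\mathrm{EP}(f_i)=\{p\in C:f_i(p,y)\ge0\ \forall y\in C\}$, and similarly for $g$. The split equilibrium problem (SEP) asks for a point of
$$\Omega=\Big\{p\in\bigcap_{i=1}^k\mathrm{EP}(f_i):Ap\in\mathrm{EP}(g)\Big\}.$$
With a constant parameter $r>0$ and the resolvents of Lemma 2.1, the algorithm of He [1, Theorem 3.1] reads
$$\begin{cases}x_1\in C,\qquad u_n^i=T_r^{f_i}x_n,\qquad \tau_n=\frac1k(u_n^1+\dots+u_n^k),\\ w_n=T_r^gA\tau_n,\qquad x_{n+1}=P_C\big(\tau_n+\mu B(w_n-A\tau_n)\big),\end{cases}\tag{1.1}$$
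where $0<\mu\|A\|^2<1$. We call $e_n=w_n-A\tau_n$ the *gap*.

He's theorem lists three solvability assumptions. The first two are
$$\bigcap_{i=1}^k\mathrm{EP}(f_i)\ne\emptyset,\qquad \mathrm{EP}(g)\ne\emptyset,\tag{1.2}$$
and the third is $\Omega\neq\emptyset$. Under all three, $e_n\to0$ and $\{x_n\}$ converges weakly to a solution. We ask how much survives under (1.2) alone. The natural benchmark for the gap is then
$$\delta=\inf\Big\{\|q-Ap\|:p\in\bigcap_{i=1}^k\mathrm{EP}(f_i),\ q\in\mathrm{EP}(g)\Big\}.$$

Convergence theorems for split problems usually assume consistency; see [2–4]. Without it, Bauschke and Borwein [5] proved that the partial steps of alternating projections between two convex sets converge, and Byrne [6] treated the CQ algorithm when a least-squares solution exists. The closest work is that of Bauschke, Combettes and Reich [7]. They obtained convergence of the partial steps of two resolvents whose composition has a fixed point, and studied proximity operators in detail. In the absence of fixed points, [8–10] establish asymptotic regularity of compositions. This controls the total step $x_{n+1}-x_n$ but not the partial steps, which may cancel one another. To our knowledge, it was not known whether (1.2) keeps $\{e_n\}$ bounded, even in Euclidean spaces.

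**Example 1.1** Let $C=\{(y,z)\in\mathbb R^2:z\ge\exp(-y)\}$, $A(y,z)=z$, $K=\{0\}$, $k=1$, $f_1=0$ and $g=0$. Then $\delta=0$, but $\Omega=\emptyset$.

**Example 1.2** Keep this $A$, and let $K=\{1\}$, $g=0$, $k=1$ and $0<2\varepsilon<\mu<1$. Put $s=(\varepsilon,\mu/2)$, $s'=(-\varepsilon,\mu/2)$ and $C=\{v:\langle s',v-s\rangle\le0\}$. Let $f_1(u,v)=\varphi(v)-\varphi(u)$, where $\varphi(v)=r^{-1}\max\{0,\langle s,v\rangle\}$. If $x_1=s$, then $\tau_1=0$ and $x_2=P_C(s+s')=s$. So $e_n=1$ for all $n$.

On $\mathrm{EP}(f_1)=\{p\in C:\langle s,p\rangle\le0\}$, the maximum of $\mu Ap=\langle s+s',p\rangle$ is $\langle s',s\rangle=\mu^2/4-\varepsilon^2$. Hence $\delta=1-\mu/4+\varepsilon^2/\mu$, and $e_n/\delta\to4/(4-\mu)$ as $\varepsilon\to0$.

We show that Example 1.2 is the worst case when $d=\dim H_1<\infty$. Under (1.2), every run of (1.1) satisfies
$$\limsup_{n\to\infty}\|e_n\|\le\frac{4\delta}{4-\mu\|A\|^2}$$
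(Theorem 3.2). In particular, $\delta=0$ is enough for $e_n\to0$. When $\delta>0$, the gap need not converge, even for $H_1=\mathbb R^2$. Theorem 3.3 describes its possible limit sets when $C=H_1$ and both spaces are Euclidean.

In finite time the dimension matters. A run started at $p\in\bigcap_i\mathrm{EP}(f_i)$ has gaps at most $cd\,\mathrm{dist}(Ap,\mathrm{EP}(g))$ (Theorem 3.1). The order $d$ is attained even by consistent problems (Theorem 3.4). As a consequence, Theorem 3.2 fails in infinite dimensions.

The proofs use several known ideas. Dyadic averaging and the trace–rank inequality for Gram matrices are standard. The monotonicity of an orbit along its limiting directions appears in Ryu [11]. Prescribing an orbit and then extending the operator goes back to Genel and Lindenstrauss [12]. The curve in Lemma 2.5 is a damped version of the screw lines of [13].

## 2 Preliminaries

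For a bi-function $F$ on a nonempty closed convex subset $Q$ of a Hilbert space, the conditions used in [1] are:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A map $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$, or equivalently,
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2.$$
The metric projection $P_C$ has this property.

**Lemma 2.1** (see [14, 15]) *Let $F$ satisfy (A1)-(A4), and let $r>0$. For each $x$ there is a unique $z=T_r^Fx\in Q$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in Q$. The map $T_r^F$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(F)$.*

For a run of (1.1), put $\nu_n=\tau_n+\mu Be_n-x_{n+1}$. Then
$$x_n-x_{n+1}=(x_n-\tau_n)+\nu_n-\mu Be_n.\tag{2.1}$$
We collect the residuals in one vector of $H_1^{k+1}\times H_2$ and define their averages:
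$$R_n=\Big(\frac{x_n-u_n^1}{\sqrt k},\dots,\frac{x_n-u_n^k}{\sqrt k},\ \nu_n,\ \sqrt\mu\,e_n\Big),\qquad \bar R_{n,h}=\frac1h\sum_{j=n}^{n+h-1}R_j.$$
The numbers $1,2,4,\dots$ are called *dyadic*.

**Lemma 2.2** *Let $p\in\bigcap_i\mathrm{EP}(f_i)$, $q\in\mathrm{EP}(g)$ and $\alpha=\sqrt\mu\|q-Ap\|$.*

*(i) If $\{x_n'\}$ is a second run, then $\|x_{n+1}-x'_{n+1}\|^2+\|R_n-R'_n\|^2\le\|x_n-x'_n\|^2$.*

*(ii) We have*
$$\begin{aligned}\|x_{n+1}-p\|^2-\|x_n-p\|^2&\le2\mu\langle e_n,q-Ap-e_n\rangle+\|\mu Be_n\|^2-\frac1k\sum_i\|x_n-u_n^i\|^2-\|\nu_n\|^2\\&\le2\mu\langle e_n,q-Ap\rangle-\|R_n\|^2\\&\le2\alpha\|R_n\|-\|R_n\|^2.\end{aligned}$$

*(iii) For each $h\geq1$, $\|x_{n+h}-x_n\|$ is nonincreasing in $n$ and is at most $\alpha\sqrt h+2\|x_1-p\|$.*

*(iv) $R_{n+1}-R_n\to0$ and $x_{n+1}-x_n\to0$.*

*(v) For dyadic $m$,*
$$\|R_n-\bar R_{n,m}\|\le\frac12\sum_{h<m,\ h\text{ dyadic}}\frac{\|x_{n+h}-x_n\|}{\sqrt h}.$$

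*Proof* (i) By Lemma 2.1 and the convexity of $\|\cdot\|^2$,
$$\|\tau_n-\tau_n'\|^2\le\|x_n-x_n'\|^2-\frac1k\sum_i\|(x_n-u_n^i)-(x_n'-u_n'^{\,i})\|^2.$$
Firm nonexpansiveness of $T_r^g$ gives $\langle e_n-e_n',A(\tau_n-\tau_n')\rangle\le-\|e_n-e_n'\|^2$. Since $\mu\|A\|^2<1$, it follows that
$$\|\tau_n-\tau_n'+\mu B(e_n-e_n')\|^2\le\|\tau_n-\tau_n'\|^2-\mu\|e_n-e_n'\|^2.$$
Firm nonexpansiveness of $P_C$ now gives (i).

(ii) Since $T_r^gq=q$, we have $\langle e_n,w_n-q\rangle\le0$. Hence $\langle e_n,A(\tau_n-p)\rangle\le\langle e_n,q-Ap-e_n\rangle$. Combining this with
$$\|x_{n+1}-p\|^2\le\|\tau_n-p+\mu Be_n\|^2-\|\nu_n\|^2,\qquad\|\tau_n-p\|^2\le\|x_n-p\|^2-\frac1k\sum_i\|x_n-u_n^i\|^2$$
gives the first inequality. The others follow from $\|\mu Be_n\|^2\le\mu\|e_n\|^2\le\|R_n\|^2$.

(iii) Monotonicity is (i) with $x_n'=x_{n+h}$. The last expression in (ii) is at most $\alpha^2$, so $\|x_{1+h}-p\|\le\|x_1-p\|+\alpha\sqrt h$. This gives the bound.

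(iv) Summing (i) yields
$$\sum_{j\ge n}\|R_{j+h}-R_j\|^2\le\|x_{n+h}-x_n\|^2.\tag{2.2}$$
Thus $R_{n+1}-R_n\to0$. By (2.1), $x_n-x_{n+1}$ is a fixed bounded linear image of $R_n$. Therefore, for each fixed $h$,
$$h\|x_{n+1}-x_n\|\le\|x_{n+h}-x_n\|+o(1).$$
Apply (iii), let $n\to\infty$, divide by $h$, and let $h\to\infty$.

(v) We have $\bar R_{n,2h}-\bar R_{n,h}=\frac1{2h}\sum_{j=n}^{n+h-1}(R_{j+h}-R_j)$. Apply the Cauchy–Schwarz inequality and (2.2), and sum over dyadic $h<m$. □

The next lemma bounds the sum in (v) independently of the number of its terms. The reason is that increments of very different lengths are almost orthogonal on average.

**Lemma 2.3** *Let $\{x_n\}\subset\mathbb R^d$ and $\Lambda>0$. Suppose that, for every $h$, $\|x_{n+h}-x_n\|$ is nonincreasing in $n$ and at most $\Lambda\sqrt h$. Let $0<\varepsilon\le1$, and let $J$ be a set of dyadic numbers $h\le N$ for which $\|x_{N+h}-x_N\|\le\varepsilon\Lambda\sqrt h$. Then*
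$$\sum_{h\in J}\frac{\|x_{N+h}-x_N\|}{\sqrt h}\le c\,d\,\Lambda\,\varepsilon\log\frac2\varepsilon.$$

*Proof* By scaling, assume $\Lambda=1$. Put $\xi_h(n)=(x_{n+h}-x_n)/\sqrt h$. We first show that
$$\frac1N\sum_{n=1}^N|\langle\xi_h(n),\xi_{h'}(n)\rangle|\le6(h/h')^{1/6},\qquad h<h'\le N.\tag{2.3}$$
Let $G(n)=\langle x_{n+h}-x_n,x_{n+h'}-x_n\rangle$. Then
$$2G(n)=\|x_{n+h}-x_n\|^2+\|x_{n+h'}-x_n\|^2-\|x_{n+h'}-x_{n+h}\|^2.$$
The three squared norms are nonincreasing in $n$ and bounded by $h$, $h'$ and $h'-h$. So $G$ has total variation at most $h'$. For an integer $l\ge1$, the mean $\bar G(n)=l^{-1}\sum_{t=0}^{l-1}G(n+t)$ therefore satisfies
$$\frac1N\sum_{n=1}^N|G(n)-\bar G(n)|\le\frac{lh'}N\le l.$$
Next, the vector
$$\sum_{t=0}^{l-1}(x_{n+t+h}-x_{n+t})=\sum_{j=0}^{h-1}(x_{n+j+l}-x_{n+j})$$
has norm at most $h\sqrt l$. For $t<l$, the vector $x_{n+t+h'}-x_{n+t}$ differs from $x_{n+h'}-x_n$ by at most $2\sqrt l$. Hence $|\bar G(n)|\le h\sqrt{h'/l}+2\sqrt{hl}$. The left side of (2.3) is thus at most
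$$\sqrt{h/l}+2\sqrt{l/h'}+l/\sqrt{hh'}.$$
Taking $l=\lceil h(h'/h)^{1/3}\rceil$ proves (2.3).

For $0<s\le1$, let $J_s=\{h\in J:\|\xi_h(N)\|>s\}$. If $h\in J_s$ and $n\le N$, then $\|\xi_h(n)\|>s$. The Gram matrix of the unit vectors $\omega_h(n)=\xi_h(n)/\|\xi_h(n)\|$, $h\in J_s$, has trace $|J_s|$ and rank at most $d$. The Cauchy–Schwarz inequality for its eigenvalues gives
$$|J_s|^2\le d\sum_{h,h'\in J_s}\langle\omega_h(n),\omega_{h'}(n)\rangle^2.$$
Each summand is at most $\min\{1,s^{-2}|\langle\xi_h(n),\xi_{h'}(n)\rangle|\}$. Averaging over $n\le N$ and using (2.3), we get
$$|J_s|\le d\sum_{j\in\mathbb Z}\min\{1,6s^{-2}2^{-|j|/6}\}\le cd\log\frac2s.$$
The sum in the lemma equals $\int_0^\varepsilon|J_s|\,ds$, and the result follows. □

The last two lemmas are used in the constructions.

**Lemma 2.4** *Let $r>0$, and let $G\subset\mathbb R^d\times\mathbb R^d$ be nonempty. Assume one of the following, for all $(u,a),(u',a')\in G$:*

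*(a) $\langle a-a',u-u'\rangle\ge0$, and the second components of $G$ are bounded;*

*(b) $\langle a-a',u-u'\rangle-\|a-a'\|^2\ge0$.*

*Then some bi-function $f$ on $\mathbb R^d$ satisfies (A1)-(A4) and $T_r^f(u+a)=u$ for all $(u,a)\in G$. In case (b) one can take $f(x,y)=r^{-1}\langle Fx,y-x\rangle$, where $F$ is firmly nonexpansive and $Fu=a$ on $G$.*

*Proof* (a) Let $D$ be a closed ball containing the second components. By Zorn's lemma, extend $G$ to a set $\tilde G$ that is maximal among the monotone subsets of $\mathbb R^d\times D$. This set is closed. The Debrunner–Flor theorem [16] states that, for any monotone subset of $\mathbb R^d\times D$ and any $x$, some pair $(x,a)$ with $a\in D$ can be added without losing monotonicity. So we may define
$$f(x,y)=r^{-1}\max\{\langle a,y-x\rangle:(x,a)\in\tilde G\}.$$
Conditions (A1), (A2) and (A4) are immediate. Condition (A3) follows from the closedness of $\tilde G$ and the compactness of $D$.

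(b) The map $u\mapsto2a-u$ is well defined and nonexpansive. By Kirszbraun's theorem [17], it has a nonexpansive extension $U$ to $\mathbb R^d$. Then $F=(I+U)/2$ is firmly nonexpansive, so the stated $f$ satisfies (A1)-(A4).

In both cases $f(u,y)\ge r^{-1}\langle a,y-u\rangle$ for $(u,a)\in G$, which means that $T_r^f(u+a)=u$. □

**Lemma 2.5** *Let $\zeta(t)=-\log(1-t)$. There is an absolute constant $c_0>0$ with the following property. For each integer $L\ge1$, there is a $C^\infty$ curve $Y:(-\infty,1)\to\mathbb R^{2L+2}$, vanishing on $(-\infty,0]$, such that*
$$-\langle Y'(t)-Y'(s),Y(t)-Y(s)\rangle\ge(\zeta(t)-\zeta(s))^2-c_0\Big(\frac{t-s}t\Big)^2\tag{2.4}$$
*whenever $0\le s<t\le1-2^{-L}$.*

*Proof* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\theta(u)=u^{-1/4}(1-\chi(u/2))$ for $u>0$. An absolute constant $M\ge6$ will be chosen below, and the constants $c$ do not depend on it. For $0\le j\le L$, set $h_j=2^{-j}$ and
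$$\phi_j(t)=\chi(2t)\,\theta\Big(\frac{1-t}{h_j}\Big),\qquad\beta_j(t)=\frac1{h_j}\int_0^t\phi_j,\qquad\rho_j(t)=M\chi\Big(\frac{4t}{h_j}\Big)-\beta_j(t).$$
The function $\phi_j$ is nondecreasing and vanishes for $t\le\frac14$. Also $0\le\beta_j\le\int_0^2u^{-1/4}du<3$, so $0\le\rho_j\le M$. Define $Y=(Y_0,\dots,Y_L)$ by
$$Y_j(t)=\sqrt{h_j}\,\rho_j(t)\big(\cos(t/h_j),\sin(t/h_j)\big).$$
Thus the $j$th rotation is created at a time of order $h_j$, and is damped once $1-t<2h_j$.

Fix $s<t$ as in the statement. Write $\ell=t-s$, $\sigma=1-t$ and $[\phi]=\phi(t)-\phi(s)$, and let
$$D_j(\phi)=[\phi][\rho_j]+\big(\phi(t)\rho_j(s)+\phi(s)\rho_j(t)\big)\big(1-\cos(\ell/h_j)\big).$$
We have $-h_j\rho_j'=\phi_j-\kappa_j$, where $\kappa_j(t)=4M\chi'(4t/h_j)$. Apply $-\frac12(\partial_t+\partial_s)$ to
$$\|Y_j(t)-Y_j(s)\|^2=h_j[\rho_j]^2+2h_j\rho_j(t)\rho_j(s)\big(1-\cos(\ell/h_j)\big).$$
This shows that the left side of (2.4) equals $\sum_jD_j(\phi_j)-\sum_jD_j(\kappa_j)$.

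We first estimate the second sum. Its $j$th term vanishes unless $s$ or $t$ lies in $(h_j/8,h_j/4)$, which happens for at most two indices. Each term has modulus at most $cM^2$, and this suffices when $\ell>t/2$. If $\ell\le t/2$, such an index satisfies $t<h_j/2\le\frac12$. Then $|\rho_j'|$ and $|\kappa_j'|$ are at most $cM/h_j$ on $[s,t]$, so the term has modulus at most $cM^2(\ell/h_j)^2$. In both cases,
$$\sum_j|D_j(\kappa_j)|\le cM^2(\ell/t)^2.\tag{2.5}$$

Next we claim that
$$D_j(\phi_j)\ge\frac M2\phi_j(t)\big(1-\cos(\ell/h_j)\big)-[\phi_j][\beta_j].\tag{2.6}$$
If $s\ge\frac14$, this follows from $[\rho_j]=-[\beta_j]$ and $\rho_j(s)\ge M-3\geq M/2$. If $s<\frac14$, then $\phi_j(s)=\beta_j(s)=0$ and
$$D_j(\phi_j)=\phi_j(t)\big(M-\beta_j(t)-\rho_j(s)\cos(\ell/h_j)\big).$$
Now (2.6) follows from $0\le\rho_j(s)\le M$.

Put $\Phi=\min\{(\ell/\sigma)^2,(\ell/\sigma)^{1/4}\}$. The product $[\phi_j][\beta_j]$ vanishes unless $h_j>\sigma/2$. On $[s,t]$ we have $\phi_j\le(h_j/\sigma)^{1/4}$ and $|\phi_j'|\le c(h_j/\sigma)^{1/4}/\sigma$. Moreover, $[\beta_j]\le3\min\{1,(\ell/h_j)^{3/4}\}$. These estimates give the two bounds
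$$[\phi_j][\beta_j]\le c\Big(\frac\ell\sigma\Big)^2\Big(\frac\sigma{h_j}\Big)^{1/2},\qquad[\phi_j][\beta_j]\le3\Big(\frac\ell\sigma\Big)^{1/4}\min\Big\{\Big(\frac{h_j}\ell\Big)^{1/4},\Big(\frac\ell{h_j}\Big)^{1/2}\Big\}.$$
Sum the geometric series and note that $[\zeta]=\log(1+\ell/\sigma)$. For an absolute constant $c_*$ independent of $M$, we obtain
$$[\zeta]^2+\sum_j[\phi_j][\beta_j]\le c_*\Phi.\tag{2.7}$$
Take $M=\max\{6,24c_*\}$.

If $t<\frac12$, then $\Phi\le(\ell/t)^2$, and (2.5)-(2.7) give (2.4). If $t\ge\frac12$, choose $j\in\{0,\dots,L\}$ with $h_j/2<\max\{\ell,\sigma\}\le h_j$. For this index,
$$\phi_j(t)\big(1-\cos(\ell/h_j)\big)\ge\frac13\Big(\frac{h_j}\sigma\Big)^{1/4}\Big(\frac\ell{h_j}\Big)^2\ge\frac\Phi{12}.$$
The first term on the right of (2.6) is therefore at least $c_*\Phi$ for this index, and it is nonnegative for all the others. Again (2.5)-(2.7) give (2.4). □

## 3 Main results

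Throughout this section the bi-functions satisfy (A1)-(A4), and $0<\mu\|A\|^2<1$. Except in Example 3.1, the parameter $r$ is constant.

**Theorem 3.1** (Uniform bound) *There is an absolute constant $c_1$ such that, if $1\le d=\dim H_1<\infty$, $p\in\bigcap_i\mathrm{EP}(f_i)$ and $q\in\mathrm{EP}(g)$, then every run of (1.1) satisfies*
$$\sup_n\|R_n\|\le c_1d\sqrt\mu\,\|q-Ap\|+\|x_1-p\|.$$
*In particular, $\sup_n\|e_n\|\le c_1d\,\|q-Ap\|$ when $x_1=p$.*

*Proof* By Lemma 2.2(i), replacing $x_1$ by $p$ changes each $R_n$ by at most $\|x_1-p\|$. So assume $x_1=p$, and let $\alpha=\sqrt\mu\|q-Ap\|$. Summing Lemma 2.2(ii) gives
$$\sum_{j=1}^{2n}\|R_j\|^2\le2\alpha\sum_{j=1}^{2n}\|R_j\|.$$
By the Cauchy–Schwarz inequality, $\sum_{j=1}^{2n}\|R_j\|\le4n\alpha$. This settles the case $\alpha=0$.

Suppose $\alpha>0$, and let $m$ be the largest dyadic number not exceeding $n$. Then $\|\bar R_{n,m}\|\le8\alpha$. By Lemma 2.2(iii), Lemma 2.3 applies with $\Lambda=\alpha$, $\varepsilon=1$ and $N=n$. Together with Lemma 2.2(v), it gives $\|R_n-\bar R_{n,m}\|\le cd\alpha$. □

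**Theorem 3.2** (Sharp asymptotic bound) *Let $\dim H_1<\infty$, and assume (1.2). Put $\gamma=0$ if $C=H_1$, and $\gamma=\mu\|A\|^2/4$ otherwise. For every run of (1.1), every $p\in\bigcap_i\mathrm{EP}(f_i)$ and every $q\in\mathrm{EP}(g)$,*
$$\liminf_{n\to\infty}\big(\langle e_n,q-Ap\rangle-(1-\gamma)\|e_n\|^2\big)\ge0.\tag{3.1}$$
*Moreover,*
$$\limsup_{n\to\infty}\|e_n\|\le\frac\delta{1-\gamma}\le\frac{4\delta}{4-\mu\|A\|^2},\qquad\limsup_{n\to\infty}\|R_n\|\le2\sqrt\mu\,\delta.\tag{3.2}$$
*For each value of $\mu\|A\|^2\in(0,1)$, the factor $4/(4-\mu\|A\|^2)$ is optimal, already for $H_1=\mathbb R^2$.*

*Proof* Optimality is shown by Example 1.2. By Theorem 3.1, $\{R_n\}$ is bounded. By Lemma 2.2(iii), there is $\Lambda>0$ with $\|x_{n+h}-x_n\|\le\Lambda\sqrt h$ for all $n,h$. Let $W$ be the set of cluster points of the bounded sequence $\{x_n/\sqrt n\}$. Since $H_1$ is finite-dimensional, $W$ is nonempty and compact, and
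$$\mathrm{dist}(x_n/\sqrt n,W)\to0.\tag{3.3}$$

First we prove that the orbit is monotone in every direction of $W$:
$$\langle x_{n+1}-x_n,z\rangle\ge0,\qquad n\ge1,\ z\in W.\tag{3.4}$$
Indeed, $\|x_{j+1}-x_{n+1}\|\le\|x_j-x_n\|$ implies
$$\langle(x_{j+1}-x_j)-(x_{n+1}-x_n),x_j-x_n\rangle\le0.$$
Divide by $\sqrt j$ and pass to a subsequence along which $x_j/\sqrt j\to z$. Lemma 2.2(iv) then gives (3.4).

Next we prove that, for each $\varepsilon\in(0,1)$, there are integers $M,n_0\ge1$ such that
$$\|x_{n+h}-x_n\|\le\varepsilon\Lambda\sqrt h\qquad\text{whenever }n\ge n_0\text{ and }h\le n/M.\tag{3.5}$$
Let $E=\operatorname{span}W$, and choose a basis $\{z_i\}\subset W$ of $E$ (empty if $E=\{0\}$). There is $\kappa>0$ such that $\|P_Ev\|\le\kappa\sum_i|\langle v,z_i\rangle|$ for all $v$. With $\bar z=\kappa\sum_iz_i$, (3.4) gives
$$\|P_E(x_j-x_n)\|\le\langle x_j-x_n,\bar z\rangle,\qquad j\ge n.$$
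Also $\|x_n-P_Ex_n\|=o(\sqrt n)$ by (3.3). Fix $M$ with $\|\bar z\|<\varepsilon\sqrt M$. For $n\ge Mh$, Lemma 2.2(iii) yields
$$\begin{aligned}M\|x_{n+h}-x_n\|&\le\sum_{j=0}^{M-1}\|x_{1+(j+1)h}-x_{1+jh}\|\\&\le\langle x_{1+Mh}-x_1,\bar z\rangle+o(\sqrt h)\le\Lambda\|\bar z\|\sqrt{Mh}+o(\sqrt h).\end{aligned}$$
Here $h\to\infty$, and the remainder does not depend on $n$. This proves (3.5) for all sufficiently large $h$. For the finitely many remaining $h$, it holds for large $n$ by Lemma 2.2(iv).

For large $n$, let $m=m(n)$ be the largest dyadic number not exceeding $n/M$. By (3.5), Lemma 2.3 and Lemma 2.2(v),
$$\|R_n-\bar R_{n,m}\|\le cd\Lambda\varepsilon\log(2/\varepsilon),\tag{3.6}$$
where $d=\dim H_1$. By (3.3), we can write $x_n-p=\sqrt n\,z^{(n)}+o(\sqrt n)$ with $z^{(n)}\in W$. Since $m>n/(2M)$, (3.4) shows that
$$\|x_{n+m}-p\|^2-\|x_n-p\|^2\ge2\langle x_{n+m}-x_n,x_n-p\rangle\ge-o(m).\tag{3.7}$$

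Now let $\Psi$ be a concave function, Lipschitz on bounded sets, such that
$$\|x_{j+1}-p\|^2-\|x_j-p\|^2\le\Psi(R_j)+o(1).\tag{3.8}$$
Average over $n\le j<n+m$. Jensen's inequality and (3.7) give $\liminf_n\Psi(\bar R_{n,m})\ge0$. Using (3.6) and letting $\varepsilon\to0$, we conclude that
$$\liminf_{n\to\infty}\Psi(R_n)\ge0.\tag{3.9}$$

We apply this twice, writing $\sqrt\mu\,e$ for the last component of $R$. By Lemma 2.2(ii), the function $\Psi(R)=2\mu\langle e,q-Ap\rangle-\|R\|^2$ satisfies (3.8). Hence
$$\limsup_{n\to\infty}\|R_n\|\le2\sqrt\mu\|q-Ap\|.$$
For the second application, (2.1) and Lemma 2.2(iv) give $(x_j-\tau_j)+\nu_j=\mu Be_j+o(1)$. As $\{e_j\}$ is bounded,
$$\frac1k\sum_i\|x_j-u_j^i\|^2+\|\nu_j\|^2\ge\|x_j-\tau_j\|^2+\|\nu_j\|^2\ge\frac12\|\mu Be_j\|^2-o(1).$$
If $C=H_1$, then $\nu_j=0$ and the factor $\frac12$ can be replaced by $1$. By the first inequality of Lemma 2.2(ii), (3.8) therefore holds for
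$$\Psi(R)=2\mu\big(\langle e,q-Ap\rangle-(1-\gamma)\|e\|^2\big).$$
For this function, (3.9) is (3.1). Taking the infimum over $p$ and $q$ gives (3.2). □

**Corollary 3.1** *If $\dim H_1<\infty$, (1.2) holds and $\delta=0$, then $w_n-A\tau_n\to0$ and $x_n-u_n^i\to0$ for every $i$, whether or not the SEP has a solution.*

The remaining theorems use a *model problem*. Let $X$ be a Euclidean space, let $q\in\mathbb R^l$, and set
$$H_1=C=X\times\mathbb R^l,\quad H_2=\mathbb R^l,\quad A(y,z)=z,\quad K=\{q\},\quad g=0,\quad k=1.$$
Only $f=f_1$ remains to be chosen. Given finite or infinite sequences $y_n\in X$ and $v_n\in\mathbb R^l$, indexed from $0$, put
$$u_n=(y_n,\ q-v_n),\qquad a_n=(y_{n-1}-y_n,\ v_n-(1-\mu)v_{n-1}),\qquad n\ge1.\tag{3.10}$$
Then $u_n+\mu Bv_n=u_{n+1}+a_{n+1}$. Consequently, if $T_r^f(u_n+a_n)=u_n$ for these indices, the run from $x_1=u_1+a_1$ has $\tau_n=u_n$ and $e_n=v_n$.

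**Theorem 3.3** (Limit sets of the gap) *Suppose that $H_1,H_2$ are finite-dimensional, $C=H_1$, $p\in\bigcap_i\mathrm{EP}(f_i)$ and $q\in\mathrm{EP}(g)$. Then the cluster points of $\{e_n\}$ form a nonempty compact connected subset of the closed ball with diameter $[0,q-Ap]$.*

*Conversely, let $\mu\in(0,1)$, $r>0$ and $q\in\mathbb R^l\setminus\{0\}$. Every nonempty compact connected subset $\Gamma$ of the closed ball with diameter $[0,q]$ is the set of cluster points of $\{e_n\}$ for some run on a model problem with $X=\mathbb R$ and $0\in\mathrm{EP}(f)$.*

*Proof* The inclusion in the ball is (3.1). The cluster set is nonempty, compact and connected because $\{e_n\}$ is bounded and $e_{n+1}-e_n\to0$.

For the converse, put $\psi(v)=\langle v,q-v\rangle$, so that the ball is $\{\psi\ge0\}$. Fix a point of $\Gamma$. For each $j\geq1$, connectedness and compactness give a finite $1/j$-dense chain in $\Gamma$ that starts and ends at this point and has steps of length at most $1/j$. Contract this chain towards $q/2$ by the factor $1-1/j$. Joining all the contracted chains in succession by segments, we obtain a $1$-Lipschitz curve
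$$\pi:[0,\infty)\to\{\psi>0\},\qquad\pi(0)=q/2,$$
whose set of cluster points at infinity is $\Gamma$.

For $n\ge1$, let
$$\varepsilon_n=\frac\kappa{\log(n+2)},\qquad s_n=\frac{\varepsilon_{n+1}}{3(n+1)},\qquad b_n=2\varepsilon_1\varepsilon_n+\|q\|s_n.$$
Choose $\kappa>0$ so small that $b_1\le\mu\psi(q/2)$. Starting from $t_0=0$, put $t_n=t_{n-1}+s_n$ if $\mu\psi(\pi(t_{n-1}+s_n))\ge b_n$, and put $t_n=t_{n-1}$ otherwise. Let $v_n=\pi(t_n)$. Since $b_n$ decreases,
$$\mu\psi(v_n)\ge b_n,\qquad\|v_n-v_{n-1}\|\le s_n.$$
If $\{t_n\}$ were bounded, then $b_n\to0$ would force the first alternative for all large $n$. This contradicts $\sum s_n=\infty$. So $t_n\to\infty$, and since $s_n\to0$, the cluster set of $\{v_n\}$ is $\Gamma$.

Put $\Delta_n=\varepsilon_n/\sqrt n$ and $y_n=\sum_{j=1}^n\Delta_j\le2\varepsilon_1\sqrt n$, and define $u_n,a_n$ by (3.10). Since $\|q-v_n\|\le\|q\|$,
$$\langle a_n,u_n\rangle=-\Delta_ny_n+\mu\psi(v_n)+(1-\mu)\langle v_n-v_{n-1},q-v_n\rangle\ge\mu\psi(v_n)-b_n\ge0.$$
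Now let $1\le m<n$. We have $\Delta_{j-1}-\Delta_j\ge\varepsilon_j/(2j^{3/2})$ for $j\ge2$. By the Cauchy–Schwarz inequality, the contribution of $X$ to $\langle a_n-a_m,u_n-u_m\rangle$ is
$$(\Delta_m-\Delta_n)(y_n-y_m)\ge\Big(\sum_{j=m+1}^n\frac{\varepsilon_j}{\sqrt2\,j}\Big)^2.$$
The contribution of $\mathbb R^l$ has modulus at most
$$\Big(\sum_{j=m+1}^n(s_j+s_{j-1})\Big)^2\le\Big(\sum_{j=m+1}^n\frac{2\varepsilon_j}{3j}\Big)^2.$$
Since $2/3<1/\sqrt2$, the pairs $(0,0)$ and $(u_n,a_n)$ form a monotone set. The $a_n$ are bounded, so Lemma 2.4(a) supplies the required $f$. □

**Theorem 3.4** (Lower bound) *There is an absolute constant $c_2>0$ with the following property. Let $d\ge6$, $\mu\in(0,1)$ and $r>0$. There is a firmly nonexpansive map $F$ on $\mathbb R^d$ with $F0=0$ such that the model problem with $l=1$, $q=1$ and $f(x,y)=r^{-1}\langle Fx,y-x\rangle$ has $\Omega\ne\emptyset$, and the run from $x_1=0\in\mathrm{EP}(f)$ satisfies*
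$$e_1=1,\qquad\sup_ne_n\ge c_2d.$$
*Thus the order $d$ in Theorem 3.1 is optimal.*

*Proof* Let $L=\lfloor(d-4)/2\rfloor\ge d/7$, and take $Y,\zeta,c_0$ from Lemma 2.5. We use $X=\mathbb R\times\mathbb R^{2L+2}$, adding one zero coordinate if $d$ is odd. Define $\eta>0$ by $2c_0\eta^2=1/200$. Let $N$ be a large multiple of $2^L$, and put $\bar n=N(1-2^{-L})$. For $0\le n\le\bar n$, set
$$y_n=\Big(\frac{\sqrt\mu}6\sum_{j=1}^nj^{-1/2},\ \ \eta\sqrt{2\mu N}\,Y(n/N)\Big),\qquad v_n=\frac14+\eta\,\zeta(n/N),$$
and define $u_n,a_n$ by (3.10).

We verify condition (b) of Lemma 2.4. Its left side is the sum of the contributions of three orthogonal blocks: the first coordinate, the $Y$-coordinates, and the last coordinate. The constants in $O(\cdot)$ below may depend on $L$ and $\mu$, but not on $N,m,n$. By smoothness, the functions
$$N\big(Y(t)-Y(t-1/N)\big)-Y'(t)\quad\text{and}\quad\zeta(t)-\zeta(t-1/N),$$
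together with their first derivatives, are $O(1/N)$ on $[0,1-2^{-L}]$.

First compare $(u_n,a_n)$ with $(u_m,a_m)$, where $1\le m<n\le\bar n$. Put $s=m/N$ and $t=n/N$. The first block contributes
$$\frac\mu{36}\big(m^{-1/2}-n^{-1/2}\big)\sum_{j=m+1}^n\big(2j^{-1/2}-(j-1)^{-1/2}\big)\ge\frac\mu{36}\cdot\frac{n-m}{2n^{3/2}}\cdot\frac{n-m}{2\sqrt n}=\frac\mu{144}\Big(\frac{t-s}t\Big)^2.$$
By (2.4), the second contributes at least
$$2\mu\eta^2(\zeta(t)-\zeta(s))^2-\frac\mu{200}\Big(\frac{t-s}t\Big)^2-O\Big(\frac{(t-s)^2}N\Big).$$
The last coordinate of $a_n$ is $\mu v_n+(1-\mu)(v_n-v_{n-1})$. So the third block contributes
$$-(\mu+\mu^2)\eta^2(\zeta(t)-\zeta(s))^2+O\Big(\frac{(t-s)^2}N\Big).$$
Since $t<1$ and $\mu<1$, the sum is nonnegative for all $m,n$ once $N$ is large.

Next compare $(u_n,a_n)$ with $(0,0)$. The first block contributes at least $-3\mu/36$. By (2.4) with $s=0$, the second contributes at least $2\mu\eta^2\zeta(t)^2-\mu/200-O(1/N)$. The third contributes
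$$\mu v_n-(\mu+\mu^2)v_n^2+O(1/N)\ge\frac\mu8-2\mu\eta^2\zeta(t)^2-O(1/N).$$
Since $\frac18>\frac1{12}+\frac1{200}$, this sum is also positive for large $N$.

For any such $N$, we add the pair $(p^*,0)$, where $p^*=(\lambda,0,1)$. There are finitely many $a_n$, and each has a negative first coordinate. Hence condition (b) remains valid for large $\lambda$. Lemma 2.4(b) gives a firmly nonexpansive $F$ with
$$F0=Fp^*=0,\qquad Fu_n=a_n\quad(1\le n\le\bar n).$$
As $Ap^*=1$, we have $p^*\in\Omega$.

Finally, the run from $u_1+a_1=(0,0,1-(1-\mu)/4)$ has gaps $v_n$ for $n\le\bar n$. Let $e_n$ be the gaps of the run from $0$, so that $e_1=1$. Lemma 2.2(i) gives
$$\mu\sum_{n=1}^{\bar n}|e_n-v_n|^2\le1.$$
Among the last $\lceil16/\mu\rceil$ indices there is therefore one with $|e_n-v_n|\le\frac14$. For this index and large $N$,
$$e_n\ge\eta\zeta(n/N)=\eta L\log2-O(1/N)\ge\frac{\eta L}2\ge\frac{\eta d}{14}.$$
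So we may take $c_2=\eta/14$. □

**Corollary 3.2** *Let $\mu\in(0,1)$ and $r>0$. There is an SEP with $H_1=C=H_2=\ell^2$ and $\|A\|=1$, satisfying (1.2) and $\delta=0$, for which a run of (1.1) has unbounded gaps.*

*Proof* For $j\ge1$, let $F_j,A_j,p_j^*$ be the data of Theorem 3.4 in dimension $8^j$. On the Hilbert direct sum of these spaces, put
$$F(x)=\big(2^{-j}F_j(2^jx^j)\big)_j,\qquad Ax=(A_jx^j)_j,\qquad q=(2^{-j})_j.$$
The map $F$ is well defined and firmly nonexpansive, because each $F_j$ is firmly nonexpansive and $F_j0=0$. Take $f(x,y)=r^{-1}\langle Fx,y-x\rangle$, $K=\{q\}$ and $g=0$.

The points $(2^{-1}p_1^*,\dots,2^{-j}p_j^*,0,\dots)$ belong to $\mathrm{EP}(f)$, and their images tend to $q$. So $\delta=0$. The $j$th block of the run from $0$ is $2^{-j}$ times the run of Theorem 3.4. Hence $\sup_n\|e_n\|\ge c_24^j$ for every $j$. □

**Remark 3.1** When $\Omega\neq\emptyset$, He allows any parameters $r_n$ with $\liminf r_n>0$. Theorem 3.2 does not extend to this generality, as the next example shows.

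**Example 3.1** Let $H_1=C=\mathbb R$, $H_2=K=\mathbb R^2$, $Ax=(x,0)$, $k=1$ and $f_1=0$. Let $q=(0,1)$, $J(y,z)=(z,-y)$ and $g(u,v)=\langle J(u-q),v-u\rangle$. Then $\mathrm{EP}(g)=\{q\}$ and $\delta=1$. With $r_n$ in place of $r$, a direct calculation gives
$$x_{n+1}=x_n-\frac{\mu r_n^2}{1+r_n^2}\Big(x_n-\frac1{r_n}\Big),\qquad\|e_n\|^2=\frac{r_n^2(1+x_n^2)}{1+r_n^2}.$$
Fix $t\in(0,1)$. Use $r_n=t$ until $x_n\ge1/(2t)$, then use $r_n=1$ once, and repeat. Then $\liminf r_n\ge t>0$, while $\limsup\|e_n\|\ge1/(2\sqrt2\,t)$, which is arbitrarily large for small $t$.

## 4 Conclusion

When $H_1$ is finite-dimensional and the resolvent parameter is constant, separate solvability bounds the limiting gap of He's algorithm by $4\delta/(4-\mu\|A\|^2)$. The constant cannot be lowered, and neither restriction can be dropped. The worst-case transient amplification is proportional to the dimension. Its exact value in a given dimension remains open.
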